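# No-Regret Caching with Delayed Hits: A Factor-Two Threshold for Small Caches under Interval Jitter

Claude

*Autonomous unpublished manuscript*

## Abstract

Evicting an item changes when its later fetches begin. With delayed hits, this can affect latency for the rest of the trace. Existing adversarial regret bounds use a shadow loss that omits this effect. We ask when random fetch latencies make the actual latency learnable. We consider oblivious traces that may contain empty slots, caches that change only when a fetch completes, and i.i.d. latencies from a known law.

If the latency support is $\{a,\dots,Z\}$ and the capacity satisfies $K\le(a-2)/8$, sublinear static regret is possible **if and only if $Z\ge 2a-2$**. For uniform latencies with $Z\ge2a-2$, every capacity admits regret $O(Z^{3/2}\sqrt{K(B+1)T})$ over $T$ slots against comparators with $B$ changes. The constant is universal, even at the threshold. This rate is optimal when $Z=O(a)$, there are at least $2K$ items, and $T\ge K(B+1)Z$. For arbitrary finitely supported laws, an arithmetic resonance condition decides, up to a margin of three slots, whether every capacity admits sublinear regret.

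## 1 Introduction

A fetch from a slow backend may stay open while further requests for the same item arrive. These *delayed hits* wait for the remainder of the fetch [1]. Their cost depends on where the fetch windows fall. For example, suppose that every fetch takes four slots and that an uncached item is requested in the slots congruent to $0$ and $3$ modulo $4$. If its first fetch starts in slot $0$, it costs $4+1$ per period. If its first fetch starts in slot $3$, it costs $4+3$ per period. Both *phases* persist forever, and the time of an eviction selects between them.

Much of the theory of delayed hits concerns competitive ratios [2, 3, 4]. Jiang, Ma, Li and Wang [5] recently introduced regret benchmarks based on a *shadow* process, which fetches each item as if it were never cached. For latency $Z$, capacity $K$ and $N$ items, they prove static shadow regret $O(Z^{3/2}\sqrt{KT\log N})$ and a switching bound that scales as $T^{2/3}B^{1/3}$. They also observe that their analysis extends to exogenous latency jitter. Their adversarial theorems, however, charge the learner the shadow cost of each uncached request. The regret that they define first [5, Eq. (4)] charges the latency actually incurred, and the example shows that the two costs can drift apart. Jitter might remove the drift by mixing the phases. This suggests the following question:

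> *How much randomness in the fetch latency is needed for sublinear regret in actual latency?*

There are three obstacles. First, the adversary chooses the request times, so mixing must hold for every arrival pattern. A gap in the requests can absorb jitter and return an item to its previous phase. Second, at the critical amount of jitter some patterns never mix, so a mixing-time bound cannot identify the threshold. Third, jitter gives the learner many possible eviction times, and an impossibility proof must make all of them bad.

Our upper bounds show that a trace can mix slowly only if few of its requests depart from an arithmetic progression. On such a progression, all phases have nearly the same cost. Our lower bounds induce the learner to cache an item and then allow it to be evicted only into an expensive phase. Throughout, latencies are i.i.d. from a known law with minimum $a$ and maximum $Z$. The lower bounds use empty slots and completion-time replacement. We prove the following.

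- **An exact threshold.** For latencies with support $\{a,\dots,Z\}$ and $K\le(a-2)/8$, static regret is $O(\sqrt T)$ if $Z\ge2a-2$ and $\Omega(T)$ otherwise. The lower bound covers all randomized policies, including those that bypass the cache.
- **Optimal rates up to the threshold.** For uniform latencies with $Z\ge2a-2$ and any $K$, we obtain regret $O(Z^{3/2}\sqrt{K(B+1)T})$ in actual latency. A matching lower bound holds when $Z=O(a)$, $N\ge2K$ and $T\ge K(B+1)Z$.
- **A criterion for general laws.** If the support does not fit into alternate cells of any regular grid, every capacity admits $O(\sqrt T)$ static regret. If it fits with a margin of three slots, regret is linear for $K=1$.

## 2 Delayed-Hit Caching Model with Jitter

There are $N$ unit-size items, numbered from $0$, and the capacity satisfies $1\le K<N$. An oblivious adversary fixes a trace of $T$ slots. As in [2], each slot contains at most one request. Let $\mu$ be a law with finite support $D\subset\{1,2,\dots\}$, minimum $a$, maximum $Z$ and mean $\bar Z$. Let $Z_1,Z_2,\dots$ be independent samples from $\mu$.

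**Physical dynamics.** The policy chooses an initial cache of $K$ items. A fetch started in slot $t$ completes at the beginning of slot $t+Z_t$. The policy then either discards the fetched item or *swaps* it for a cached item. The cache changes in no other way.

Let $\mathcal C_t$ be the cache after the completions in slot $t$. A request in slot $t$ costs zero if its item is in $\mathcal C_t$. It costs the remaining fetch time if a fetch of its item is pending. Otherwise it starts a fetch and costs $Z_t$. No other fetches occur. The total cost of a policy $\mathcal A$ is $L_T(\mathcal A)$. Policies may be randomized, know $\mu$ and the problem parameters, and may use all requests and latencies of earlier slots.

**Static and switching comparators.** Following [5], the shadow process serves the same trace without caching anything. It uses its own independent latencies from $\mu$. Let $g_{t,i}\in[0,Z]$ be its cost for item $i$ in slot $t$, and put

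$$L_T(S_{1:T})=\sum_{t=1}^T\sum_{i\notin S_t}g_{t,i}.$$

Let $\mathcal S_B$ contain the sequences of $K$-item sets with at most $B$ changes. We study the minimax regret

$$\mathrm{Reg}^*_T(B)=\inf_{\mathcal A}\ \max_{\text{traces}}\Big\{\mathbb E L_T(\mathcal A)-\min_{S_{1:T}\in\mathcal S_B}\mathbb E L_T(S_{1:T})\Big\}.$$

Static regret is the case $B=0$. In that case both terms are expected physical latencies.

### 2.1 When Shadow Guarantees Are Sufficient

Let $R\subset\mathbb Z$ be a finite set of request slots for one item. Let $W_R(u)$ be the expected cost of the requests in $R\cap[u,\infty)$ when the item is never cached and has no fetch pending at time $u$. Define the *phase bias*

$$H=H(\mu)=\sup_R\ \sup_{|u-v|\le Z}|W_R(u)-W_R(v)|.$$

It is infinite in the example of Section 1.

**Proposition 1 (Transfer).** *Suppose that $H<\infty$. For every trace and every policy, even one that observes the shadow latencies of earlier slots,*

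$$\Big|\mathbb E L_T(\mathcal A)-\mathbb E\sum_{t=1}^T\sum_{i\notin\mathcal C_t}g_{t,i}\Big|\le2(H+Z^2)\,\mathbb E[\text{number of swaps}].$$

The proof is in Appendix C. When $H$ is finite, the difference between the two losses therefore behaves like a switching cost.

## 3 Wide Jitter

Call $\mu$ *$\kappa$-wide*, for $\kappa>0$, if $Z\ge2$ and

$$\mu(z)\ge\kappa/d\quad\text{for all integers }z\in(d,2d],\qquad\text{where }d=\lfloor Z/2\rfloor.$$

If $D=\{a,\dots,Z\}$ and $Z\ge\max\{2,2a-2\}$, then $\mu$ is $\kappa$-wide for some $\kappa$. The uniform law on such an interval is $\frac13$-wide. The case $Z=1$ has no delayed hits and satisfies $H\le1$.

### 3.1 Shadow-OGD

The algorithm combines gradient-based caching [6, 7], coupled rounding [8, 9], and the completion-time tracking of [5]. Let $\Pi$ denote Euclidean projection onto $\{p\in[0,1]^N:\sum_ip_i=K\}$.

> **Algorithm 1: Shadow-OGD**
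>
> Set $Y_1=\mathcal C_1$ and $p_1=\mathbf 1_{Y_1}$. In each slot $t$:
>
> 1. For each completed fetch of an item in $Y_t$, swap it for a cached item outside $Y_t$. Discard all other fetched items.
> 2. Serve the request, if there is one.
> 3. Simulate the shadow process with private samples from $\mu$ to obtain $g_t$.
> 4. Set $p_{t+1}=\Pi(p_t+\eta g_t)$.
> 5. Update $Y_t$ to a random $K$-item set $Y_{t+1}$ with marginals $p_{t+1}$, using the coupling in Appendix D.1.

### 3.2 Regret Guarantees

**Proposition 2.** *If $H<\infty$, then Shadow-OGD with a suitable $\eta$ and any initial cache has $B$-switching regret at most*

$$6\sqrt{Z(H+Z^2)K(B+1)T}.$$

The main step is to bound $H$.

**Theorem 1 (Wide jitter).** *There is a universal constant $C$ such that every $\kappa$-wide law satisfies $H\le C\kappa^{-24}Z^2$. Consequently, for all $K,N,B,T$,*

$$\mathrm{Reg}^*_T(B)=O\big(\kappa^{-12}Z^{3/2}\sqrt{K(B+1)T}\big).$$

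Call a request *irregular* if the next request for the same item does not come exactly $d$ slots later. We show that $k$ irregular requests in a window of length $d$ allow any two phases to merge with probability $\Omega_\kappa(k/Z)$. Each irregular request contributes only $O(Z)$ to the cost difference between the phases. The difference accumulated before they merge is therefore $O_\kappa(Z^2)$, however long merging takes.

**Theorem 2 (Lower bound).** *For every $\mu$, if $N\ge2K$ and $T\ge K(B+1)Z$, then*

$$\mathrm{Reg}^*_T(B)\ge\frac{a^2}{12}\sqrt{\frac{K(B+1)T}{Z}}.$$

Appendix D contains all three proofs.

**Remark 1 (Optimality and comparison).** *For uniform latencies with $2a-2\le Z=O(a)$, and under the conditions of Theorem 2, the minimax regret is $\Theta(Z^{3/2}\sqrt{K(B+1)T})$. Compared with the adversarial guarantees in [5], the upper bound controls actual latency, has no dependence on $N$, and replaces $T^{2/3}B^{1/3}$ by $\sqrt{BT}$. The last two improvements come from standard online learning tools. The first requires Theorem 1.*

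## 4 Narrow and Resonant Jitter

### 4.1 The Factor-Two Threshold

**Theorem 3 (Narrow jitter).** *Suppose that $Z\le2a-3$ and $K\le(a-2)/8$. Put*

$$\sigma=\min\Big\{2a-2-Z,\ \Big\lfloor\frac{a-2}{8K}\Big\rfloor\Big\}\ge1.$$

*Then, for a universal constant $c>0$,*

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}^*_T(0)}{T}\ge c\,(\sigma-1+Z^{-2}).$$

The proof is in Appendix E.2. One item has a cheap phase and an expensive phase, and the jitter cannot move it from one to the other. Once the learner has cached this item, every completion occurs at a time that would evict it into the expensive phase. Theorems 1 and 3 together give the threshold.

**Corollary 1.** *Let $D=\{a,\dots,Z\}$ and $K\le(a-2)/8$. Then $\mathrm{Reg}^*_T(0)=o(T)$ if and only if $Z\ge2a-2$.*

**Remark 2 (An abrupt transition).** *With ten cache slots, latencies uniform on $\{100,\dots,197\}$ force linear regret, while latencies uniform on $\{100,\dots,198\}$ permit $O(\sqrt T)$ regret. For uniform laws, the constant in Theorem 1 does not deteriorate near the threshold. Below it, the loss can be as large as possible in order of magnitude. For fixed $K$ and $\varepsilon>0$, large $a$, and $Z\le(2-\varepsilon)a$, Theorem 3 gives regret $\Omega(ZT)$.*

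### 4.2 General Latency Laws

For supports with gaps, the ratio $Z/a$ no longer decides the question. Call $\mu$ *resonant with margin $c\ge0$* if there is a real $d>0$ such that every $z\in D$ satisfies

$$(m_z-1)d+1+c\ \le\ z\ \le\ m_zd-c\qquad\text{for some even integer }m_z\ge2.\tag{1}$$

Thus every possible latency falls in an even-numbered cell of a grid with spacing $d$.

**Theorem 4 (Resonance criterion).** *Let $\mu$ have finite support.*

1. *If $\mu$ is not resonant with margin $0$, then $H<\infty$. Hence $\mathrm{Reg}^*_T(B)=O_\mu(\sqrt{K(B+1)T})$ for all $K$ and $N$.*
2. *If $\mu$ is resonant with margin $3$ and $K=1$, then $\liminf_{T\to\infty}\mathrm{Reg}^*_T(0)/T>0$.*

The first part rests on a rigidity property. Any arrival pattern that keeps two phases apart forever, periodic or not, yields a spacing $d$ satisfying (1) with $c=0$.

**Corollary 2 (Few latency values).** *Suppose that $|D|\le r$ and $a\ge\lambda Z$ for some $\lambda\in(0,1]$. If $Z\ge32\lambda^{-1}\lceil8/\lambda\rceil^r$, then static regret is linear for $K=1$.*

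The proofs are in Appendices E.3 and E.4.

**Remark 3 (The margin).** *The margin in the second part cannot be reduced to zero. For $a\ge2$, the uniform law on $\{a,\dots,2a-2\}$ satisfies (1) with $c=0$ and $d=a-1$, yet Theorem 1 applies to it.*

## 5 Conclusion

Jitter can turn shadow guarantees into guarantees on actual latency. For interval supports and $K\le(a-2)/8$, no-regret caching in our model is possible exactly when $Z\ge2a-2$. For general finite supports, resonance is the obstruction, up to a margin of three slots.

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $N,K,T,B$ | Number of items, capacity, horizon, comparator changes |
| $\mu,D$ | Latency law and its support |
| $a,Z,\bar Z$ | Minimum, maximum and mean latency |
| $\mathcal C_t,\ g_t$ | Physical cache and shadow cost vector |
| $R$ | Request slots of one item |
| $\nu(u)$ | First element of $R$ at or after $u$, or $\infty$ if there is none |
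| $W_R(u),\ H$ | Expected remaining cost from an idle start at $u$, and phase bias |

Intervals of slots contain integers only.

## B Related Work

**Caching with delayed hits.** The model is due to Atre et al. [1]. The shadow process, the regret benchmarks and their extension to exogenous latencies are from [5]. The closest precursor of our linear lower bounds is the non-antimonotonicity example of Manohar and Williams [2]. With deterministic latency, they show that one extra hit can shift a fetch window and add $\Omega(Z^2)$ cost. Our constructions make such a shift persist under jitter and against every policy. Jiang and Ma [11] compute moments of the aggregate delay for exponential latencies and Poisson arrivals, but do not study regret.

**Regret-based caching.** Gradient methods and $\sqrt{KT}$ lower bounds for instantaneous fetches appear in [7, 10]. Theorem 2 applies their pairing argument to bursts. Rounding with controlled movement appears in [8, 9].

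**Mixing and loss queues.** Relative value functions are a standard tool for online Markov decision processes, where uniform mixing is usually assumed [12]. Proposition 1 uses this idea. Uniform mixing fails at our threshold. The fetches of an uncached item are the accepted customers of a single-server loss queue, which need not have a unique stationary regime [13, Section 2.6]. Our results concern all deterministic arrival sequences simultaneously.

## C Proof of Proposition 1

Fix an item $i$, let $R$ be its request slots, and write $W=W_R$. Let $\mathcal F_t$ be generated by the policy's coins and the physical and shadow latencies of slots before $t$. Divide the time during which $i$ is absent into spells $[u,v)$. Here $u$ is $1$ or the slot of a swap that evicts $i$, and $v$ is the slot of the next swap that admits $i$, or $T+1$.

**Physical cost.** For $x\in R$, put

$$\zeta_x=\sum_{y\in R\cap[x,x+Z_x)}(x+Z_x-y)+W(x+Z_x)-W(x).$$

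By the definition of $W$, this variable has mean zero. It is independent of $\mathcal F_x$, which determines whether the policy starts a fetch at $x$.

In a spell $[u,v)$, the fetches start at $x_1=\nu(u)$ and $x_{j+1}=\nu(x_j+Z_{x_j})$. Either the last one completes at $v$, or $v=T+1$ and no request follows its completion. The cost of the spell therefore telescopes to $W(u)-W(v)+\sum_j\zeta_{x_j}$. Hence the expected physical cost of $i$ is

$$\mathbb E\sum_{[u,v)}\big(W(u)-W(v)\big).$$

**Shadow cost.** Put $G_t=\mathbb E[\sum_{s\ge t}g_{s,i}\mid\mathcal F_t]$. The cache $\mathcal C_t$ is $\mathcal F_t$-measurable, and $\mathbb E[g_{t,i}\mid\mathcal F_t]=\mathbb E[G_t-G_{t+1}\mid\mathcal F_t]$. Thus

$$\mathbb E\sum_t\mathbf 1\{i\notin\mathcal C_t\}\,g_{t,i}=\mathbb E\sum_{[u,v)}(G_u-G_v).$$

Given $\mathcal F_t$, the shadow of $i$ is next idle at a known time $t'\in[t,t+Z)$. Its requests in $[t,t')$ cost at most $Z^2$, and its later requests cost $W(t')$ in expectation. So $|G_t-W(t)|\le H+Z^2$. This difference vanishes at $t=1$ and at $t=T+1$. Each swap accounts for two spell endpoints, and summing over items proves the claim. ∎

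## D Wide Jitter

### D.1 Proof of Proposition 2

Condition on the shadow costs in Steps 1–3.

**Step 1: Fractional regret.** For any $K$-item set $S$, nonexpansiveness of $\Pi$ gives

$$\langle g_t,\mathbf 1_S-p_t\rangle\le\frac{\|p_t-\mathbf 1_S\|_2^2-\|p_{t+1}-\mathbf 1_S\|_2^2}{2\eta}+\frac{\eta Z^2}{2}.$$

The squared distances are at most $2K$. Summing over the constant segments of a comparator bounds the fractional regret by $K(B+1)/\eta+\eta Z^2T/2$.

**Step 2: Rounding.** The projection subtracts a common nonnegative number from all coordinates and clips them to $[0,1]$. Only the requested coordinate can therefore increase, and it increases by at most $\eta Z$. So the update is a sequence of transfers between pairs of coordinates, of total mass at most $\eta Z$.

To transfer mass $\theta$ from $j$ to $i$, modify the law of $Y$ as follows. Remove $j$ on an event of probability $\theta$ on which $j\in Y$. Add $i$ on an event of probability $\theta$ on which $i\notin Y$. Sets of size $K-1$ and sets of size $K+1$ now have the same total probability, which is at most $\theta$. Pair these two parts of the law. In each pair, move an item that the smaller set lacks from the larger set to the smaller one.

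This gives the required marginals with at most $2\theta$ expected insertions, and it defines a transition kernel that can be sampled online. The total number of insertions $I=\sum_{t<T}|Y_{t+1}\setminus Y_t|$ thus satisfies $\mathbb EI\le2\eta ZT$.

**Step 3: Tracking.** The swap in line 1 is always possible, since the cache and $Y_t$ have the same size. Consider a maximal interval during which $i\in Y_t$. The item is never evicted in this interval. If the interval begins in slot $1$, the item is cached throughout.

Otherwise, the interval contains at most one admission of $i$. If its first uncached request for $i$ is at $s$, a fetch of $i$ completes by $s+Z$. All its uncached requests for $i$ therefore lie in $[s,s+Z)$. It follows that there are at most $I$ swaps in total, and that the shadow loss of $(\mathcal C_t)$ exceeds that of $(Y_t)$ by at most $Z^2I$.

**Step 4: Physical regret.** By Proposition 1, the regret is at most

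$$\frac{K(B+1)}\eta+\frac{\eta Z^2T}2+2\eta ZT(2H+3Z^2)\le\frac{K(B+1)}\eta+7\eta ZT(H+Z^2).$$

Optimizing over $\eta$ proves the bound, since $2\sqrt7<6$. ∎

### D.2 Proof of Theorem 1

We begin with notation that applies to every $\mu$. Fix $R$. The *chain from $u$* is the sequence of fetch starts $x_1=\nu(u)$, $x_{j+1}=\nu(x_j+Z_{x_j})$, with $\infty$ absorbing. Let $X_t$ be its first element at or after $t$, and let $P_u^t$ be the law of $X_t$. The process $(X_t)$ is Markov. Put

$$\delta(s,s')=\max_{u,v\in[s,s+Z]}\|P_u^{s'}-P_v^{s'}\|_{\rm TV}.$$

For fixed $u\le v\le u+Z$, write $q(t)=\|P_u^t-P_v^t\|_{\rm TV}$. We use two facts.

- **(F1)** The function $q$ is nonincreasing, and $q(s')\le\delta(s,s')\,q(s)$ for $u\le s\le s'$. This is the usual Dobrushin contraction, because in both chains $X_s=\nu(w)$ for some $w\in[s,s+Z]$.
- **(F2)** Given $X_t$, the costs of the requests at or after $\max\{v,t+Z\}$ have the same law in both chains. Indeed, these requests are served by fetches that start after $t$.

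Recall that a request $y$ is irregular if $\nu(y+1)\ne y+d$. Let $k(t)$ be the number of irregular requests in $[t,t+d)$.

**Lemma 1 (Irregularity forces merging).** *Let latencies be uniform on $(d,2d]$. Put $s=t-12d$ and $s'=t+12d$. For $u,v\in[s,s+3d]$, let $\rho=1-\|P_u^{s'}-P_v^{s'}\|_{\rm TV}$. Then $k(t)\le168\rho d$.*

*Proof.* Since $k(t)\le d$, we may assume that $\rho\le1/16$. Put $\epsilon=4\rho d\le d/4$.

Every $2d$ consecutive slots in $[s+3d,s')$ contain a request. Indeed, if $[w,w+2d)$ were empty, both chains would have $X_w=\nu(w)$, giving $\rho=1$.

Choose an event $E$ such that $f(w)=P_w^{s'}(E)$ satisfies $f(u)-f(v)=1-\rho$. Then $f(w)=f(\nu(w))$ for all $w$. For requests $x,y<s'$,

$$f(x)=\frac1d\sum_{w\in(x+d,\,x+2d]}f(w),\qquad\text{and hence}\qquad|f(x)-f(y)|\le\frac{|x-y|}d.\tag{2}$$

Call a request $x\in[s,s')$ *high* if $f(x)\ge1-\rho$, *low* if $f(x)\le\rho$, and *extreme* in either case. Replacing $f$ by $1-f$ exchanges the two types. By (2), a high request $x$ satisfies

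$$\sum_{w\in(x+d,\,x+2d]}(1-f(w))\le\rho d.\tag{3}$$

In particular, it has an *exit*: a slot $e\in(x+d,x+2d]$ with $f(e)\ge1-\rho$.

*Both types recur.* The request $\nu(u)$ is high, the request $\nu(v)$ is low, and both precede $s+5d$. Consider an interval $[w,w+4d)\subset[s+5d,s')$. Let $x$ be the last high request before $w$, and let $e<w+2d$ be an exit of $x$. Then $\nu(e)<w+4d$, and $\nu(e)$ is high. By the choice of $x$, it lies in $[w,w+4d)$. The interval likewise contains a low request.

Call an extreme request a *turn* if the preceding extreme request has the other type. We have shown that there is a turn in $[t-4d,t)$ and a turn in $[t+d,t+5d)$.

*Opposite types are about $d$ apart.* Suppose that $x<y$ have opposite types and that $(x,y]$ contains no request of the type of $x$. We claim that

$$|y-x-d|\le\epsilon.\tag{4}$$

Assume that $x$ is high. By (2), $y-x\ge(1-2\rho)d\ge d-\epsilon$. An exit $e$ of $x$ must exceed $y$, since otherwise $\nu(e)$ would be a high request in $(x,y]$. Hence $n=y-x-d<d$. If $n>0$, each $w\in(x+d,y]$ has $\nu(w)\in[w,y]$, so $f(w)\le\rho+(y-w)/d$. Now (3) gives

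$$\rho d\ge\sum_{j=0}^{n-1}\Big(1-\rho-\frac jd\Big)\ge\frac n4,$$

which proves (4).

*Few requests lie between turns.* Let $y<y'$ be consecutive turns in $[t-4d,t+5d)$, and assume that $y$ is low. Let $x$ and $x'$ be the extreme requests immediately preceding $y$ and $y'$. Applying (4) to $(x,y)$, $(x,x')$ and $(x',y')$ gives

$$d-\epsilon\le y'-y\le d+3\epsilon.\tag{5}$$

Suppose that $y+j$ is a request with $2\epsilon<j<d-2\epsilon$. By (4), at least $j-\epsilon$ slots $w\in(y,y+j]$ lie in $(x+d,x+2d]$. Each of them has $\nu(w)\in(y,y+j]$, so $f(w)\le\rho+j/d$. Thus (3) yields

$$\rho d^2\ge(j-\epsilon)(d-j-\epsilon).$$

Both factors exceed $\epsilon$, and the larger is at least $d/4$. Their product therefore exceeds $\epsilon d/4=\rho d^2$, a contradiction.

Every request $y+j\in(y,y')$ consequently satisfies $1\le j\le2\epsilon$ or $d-2\epsilon\le j\le d+3\epsilon-1$. There are at most $7\epsilon$ such requests. If $\epsilon<1/7$, there are none, and (5) gives $y'=y+d$, so $y$ is regular. Otherwise, $[y,y')$ contains at most $1+7\epsilon\le14\epsilon$ requests. In both cases it contains at most $14\epsilon$ irregular requests.

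By (5), the window $[t,t+d)$ meets at most three such intervals. Hence $k(t)\le42\epsilon=168\rho d$. ∎

We now let $\mu$ be $\kappa$-wide, so that $Z\le2d+1\le3d$. Fix $u\le v\le u+Z$.

**Step 1: Summing over irregular requests.** A chain whose latencies exceed $d$ has at most $24$ starts in $[t-12d,t+12d)$. Each path considered in Lemma 1 is therefore at least $\kappa^{24}$ times as likely under $\mu$ as under the uniform law. With $C_\kappa=168\kappa^{-24}$, this gives

$$1-\delta(t-12d,t+12d)\ge\frac{k(t)}{C_\kappa d}.$$

Put $t_j=u+jd$. For $j\ge12$, (F1) implies

$$k(t_j)\,q(t_{j-12})\le C_\kappa d\,\big(q(t_{j-12})-q(t_{j+12})\big).$$

The right-hand sides sum to at most $24C_\kappa d$. At most $12d$ requests lie in $[u,t_{12})$, and $q$ is nonincreasing. Therefore

$$\sum_{y\ge u,\ y\text{ irregular}}q(y-12d)\le25C_\kappa d.\tag{6}$$

**Step 2: Costs on a progression.** Cut $R\cap[v,\infty)$ after each irregular request. Each piece is an arithmetic progression $y_1<\dots<y_\ell$ with difference $d$. Let $\omega(\ell)$ be the expected cost of such a progression from an idle start. Later requests do not affect earlier costs, so $0\le\omega(\ell+1)-\omega(\ell)\le Z$.

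A fetch started before $y_1$ completes by $y_1+2d$, so it serves at most two requests of the piece. Given any history before $y_1$, the expected cost of the piece thus lies within $2Z$ of $\omega(\ell)$. The same holds given only $X_{y_1-Z}$. By (F2), the expected costs of the piece in the two chains differ by at most $4Z\,q(y_1-Z)$.

**Step 3: Combining the pieces.** Every piece except the first follows an irregular request $y$, and $q(y_1-Z)\le q(y-12d)$. The requests in $[u,v)$ cost at most $Z^2$. By (6),

$$|W_R(u)-W_R(v)|\le Z^2+4Z+100C_\kappa dZ=O(\kappa^{-24}Z^2).$$

Proposition 2 now gives the regret bound. ∎

### D.3 Proof of Theorem 2

Let $n=\lfloor T/((B+1)Z)\rfloor\ge K$. Use $B+1$ segments, each consisting of $n$ blocks of $Z$ slots. For each block, choose one of $2K$ fixed items independently and uniformly, and request it in the first $a$ slots. Leave all other slots empty.

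By induction, every fetch starts in the first slot of a block. It completes after that block's requests and before the next block's first request is served. A block whose item is absent therefore has expected cost $\beta=\sum_{j<a}(\bar Z-j)\ge a^2/2$. Every policy pays at least $\beta/2$ per block in expectation.

Arrange the $2K$ items in pairs. In each segment, let the comparator hold the more frequently chosen item of each pair. The difference $V$ between the two counts of a pair satisfies $\mathbb EV^2=n/K\ge1$ and $\mathbb EV^4\le4(n/K)^2$. By Hölder's inequality,

$$\mathbb E|V|\ge\frac{(\mathbb EV^2)^{3/2}}{(\mathbb EV^4)^{1/2}}\ge\frac12\sqrt{\frac nK}.$$

The regret averaged over traces is thus at least

$$\frac\beta2(B+1)K\,\mathbb E|V|\ge\frac{a^2}8(B+1)\sqrt{Kn}.$$

The claim follows from $n\ge T/(2(B+1)Z)$. ∎

## E Narrow and Resonant Jitter

### E.1 From a Trap to a Regret Bound

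**Lemma 2.** *Let $T\ge3Z$ and $\Gamma\ge\Delta\ge4Z$. Suppose that a random trace of at most $T/2$ slots, called the trap, has the following properties.*

- *(a) Every policy that enters it with item $0$ cached and no fetch pending pays at least $\Gamma$ in expectation.*
- *(b) Some fixed cache pays at most $\Gamma-\Delta$ on it in expectation.*

*Then $\mathrm{Reg}^*_T(0)\ge a\Delta^2/(64Z\Gamma)$.*

*Proof.* Put $\ell=\lfloor\Delta/(4Z)\rfloor\ge\Delta/(8Z)$. Consider a prefix of $\ell$ consecutive requests for item $0$, followed by $Z$ empty slots. Property (a) implies $\Gamma\le ZT/2$, so $\ell\le T/8$, and the prefix and trap together fit in $T$ slots. No fetch is pending after the prefix. Item $0$ cannot be evicted during the prefix, because nothing else is fetched.

Fix a policy, and let $\pi$ be the probability that it has not cached item $0$ by the end of the prefix. On that event it pays at least $\ell a/2$, since the consecutive requests served by a fetch of latency $z$ cost at least $z/2$ on average.

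If $\pi\ge\Delta/(4\Gamma)$, leave all later slots empty. A cache containing item $0$ pays nothing, so the regret is at least $\pi\ell a/2\ge a\Delta^2/(64Z\Gamma)$.

Otherwise, append the trap and pad with empty slots. The policy pays at least $(1-\pi)\Gamma\ge\Gamma-\Delta/4$. The cache in (b) pays at most $\ell Z+\Gamma-\Delta\le\Gamma-3\Delta/4$. Some realization of the trap therefore gives regret at least $\Delta/2$, which exceeds the claimed bound. ∎

### E.2 Proof of Theorem 3

Put $d=a-1$, $b=2d-\sigma$ and $h=d-\sigma+1$. Every latency lies in $[d+1,b]$, and $8K\sigma\le d-1$.

**The trap.** Begin with one request for item $0$. Starting $h$ slots later, play $n=\lfloor T/(4d)\rfloor-1$ consecutive independent rounds, each light or heavy with equal probability. A round that starts in slot $x$ is as follows.

| Type | Length | Early requests for $0$ | Late request for $0$ | Other requests |
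|---|---|---|---|---|
| Light | $b+1$ | $x$ | $x+d$ | One uniformly chosen item of $\{1,\dots,K\}$, in all of $x+1,\dots,x+d-1$ |
| Heavy | $b$ | $x,\dots,x+\sigma-1$ | $x+d-1$ | None |

In both cases, the next round starts $h$ slots after the late request. Each round has at most $2d$ slots, so the trap has at most $T/2$ slots.

**Cost of a trapped policy.** Suppose that the policy enters with item $0$ cached and no fetch pending. We claim that no fetch is pending after the completions in the first slot of any round. This holds for the first round.

Suppose that it holds for a round starting at $x$. No completion can then occur in $(x,x+d]$, so the cache is constant while the requests of the round arrive. Each requested absent item starts exactly one fetch, at $x$ or, in a light round, at $x+1$. That fetch completes by the first slot of the next round, which proves the claim.

The cache at $x$ is independent of the round's type and chosen item, and it omits at least one of the items $0,\dots,K$. If it omits item $0$, that item has expected cost

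$$\gamma=\frac12(2\bar Z-d)+\frac12\Big(\sum_{j<\sigma}(\bar Z-j)+\bar Z-(d-1)\Big)\le\frac{\sigma+3}2\,\bar Z\le2\sigma\bar Z.$$

If it omits an item of $\{1,\dots,K\}$, that item has expected cost

$$\frac1{2K}\sum_{j<d-1}(\bar Z-j)\ge\frac{(d-1)\bar Z}{4K}\ge2\sigma\bar Z\ge\gamma.$$

So (a) holds with $\Gamma=n\gamma$.

**Cost of the comparator.** Consider the fixed cache $\{1,\dots,K\}$. A fetch of item $0$ started at $x-h$ completes in $[x+\sigma,x+d-1]$. It therefore serves all early requests of the round starting at $x$, and the late request starts a new fetch. By induction from the initial request, this happens in every round.

Compare these costs with those in $\gamma$. Each early request costs $h$ less in expectation. The late request costs $d$ more in a light round and $d-1$ more in a heavy round. The expected saving per round is

$$\Delta_0=\frac{h-d}2+\frac{\sigma h-(d-1)}2=\frac{(\sigma-1)(d-\sigma-1)+1}2>0.$$

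So (b) holds with $\Delta=n\Delta_0-\bar Z$.

**Regret lower bound.** Lemma 2 applies for all large $T$. Since $a/Z>1/2$ and $\gamma\le4\sigma d$,

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}^*_T(0)}T\ge\frac a{64Z}\cdot\frac{\Delta_0^2}{4d\gamma}\ge\frac{\Delta_0^2}{2048\,\sigma d^2}.$$

If $\sigma=1$, then $\Delta_0=1/2$ and the bound is $\Omega(Z^{-2})$. If $\sigma\ge2$, then $d-\sigma-1\ge d/2$ gives $\Delta_0\ge\sigma d/8$, and the bound is $\Omega(\sigma)$. ∎

### E.3 Proof of Theorem 4

**Part 1.** We use the notation of Appendix D.2. We first show that there is an $L$ such that $P_u^{s+L}$ and $P_v^{s+L}$ share an atom, for all $R$, all $s$, and all $u,v\in[s,s+Z]$.

Suppose not. For each $L$, take a counterexample $R_L$ and translate it so that $s=0$. Let $U_L$ and $V_L$ be the sets of slots in $[0,L)$ that the two chains visit with positive probability. They are disjoint, since a common start would give a common atom. Every $Z$ consecutive slots in $[Z,L)$ contain a request, since otherwise the chains would merge. In particular, both sets meet $[0,2Z)$ when $L\ge2Z$.

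Pass to a subsequence along which the indicators of $R_L$, $U_L$ and $V_L$ converge pointwise. The limits are an infinite request set $R$ with bounded gaps and disjoint nonempty sets $U,V\subset R$. Each of $U$ and $V$ is closed under $x\mapsto\nu(x+z)$ for all $z\in D$, so each is infinite. Delete all requests outside $U\cup V$. This preserves closure.

Split $U\cup V$ into maximal runs of consecutive requests from the same set. Let $e_k$ be the last element of the $k$th run. For $z\in D$, define $m=m_z(k)\in[1,z]$ by

$$e_{k+m-1}<e_k+z\le e_{k+m}.$$

The request $\nu(e_k+z)$ belongs to run $k+m$. The runs alternate between $U$ and $V$, so closure forces $m$ to be even.

The sequence $k+m_z(k)$ is nondecreasing in $k$. It has the parity of $k$, so it is strictly increasing. Thus $m_z(k)$ is nondecreasing. Being bounded, it eventually equals an even constant $m_z\ge2$. For all large $k$,

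$$e_{k+m_z-1}-e_k\le z-1,\qquad e_{k+m_z}-e_k\ge z.$$

Iterating these inequalities shows that $d=\limsup_ke_k/k$ satisfies

$$\frac z{m_z}\le d\le\frac{z-1}{m_z-1}\qquad\text{for every }z\in D.$$

This is (1) with $c=0$, a contradiction.

So the required $L$ exists. Every atom of $P_u^{s+L}$ has mass at least $\theta=(\min_{z\in D}\mu(z))^L$, and hence $\delta(s,s+L)\le1-\theta$. For $u\le v\le u+Z$, (F1) and (F2) give

$$|W_R(u)-W_R(v)|\le Z^2+Z\sum_{y\ge v}q(y-Z)\le2Z^2+\frac{ZL}\theta.$$

Thus $H<\infty$, and Proposition 2 applies.

**Part 2.** Take $d$ and $(m_z)$ as in (1) with $c=3$. Then $d\ge7$. Number the slots of the trap from $0$, and put $x_k=\lfloor kd\rfloor$ and $n=\lfloor T/(4d)\rfloor-1$. Request item $0$ at $x_k$ for $0\le k\le2n$. For odd $k<2n$, also request item $0$ at $x_k+1$ and item $1$ at $x_k+2$, $x_k+3$ and $x_k+4$. For $1\le j\le n$, call $[x_{2j-1},x_{2j}]$ round $j$.

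Since $|x_{k+i}-x_k-id|<1$, condition (1) gives

$$x_{k+m_z-1}+1<x_k+z,\qquad x_k+z+2\le x_{k+m_z}\qquad(z\in D).\tag{7}$$

Put $\Phi(z)=3\sum_{0\le i<m_z/2}(z-2id)$.

Consider a policy that enters with cache $\{0\}$ and no fetch pending. By (7) and induction, each of its fetches starts at the first request for the absent item in some round. A fetch of latency $z$ covers $m_z/2$ rounds and completes by the first slot of the following round. Its fetches therefore cover the rounds in consecutive groups, and their successive latencies $\xi_1,\xi_2,\dots$ are i.i.d. with law $\mu$.

Number the rounds covered by one fetch from $i=0$. In the $i$th of them, the fetch serves three requests. Their offsets from the start of the fetch sum to at most $6id+d+4$ for item $0$, and to at most $6id+6$ for item $1$. A fetch all of whose rounds lie in the trap thus costs at least

$$\Phi(z)-(d+4)\,m_z/2.$$

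Now consider the fixed cache $\{1\}$. By (7), its fetches start at slots $x_k$ with $k$ even, and latency $z$ advances the index by $m_z$. Such a fetch serves the requests at $x_{k+2i}$, $x_{k+2i+1}$ and $x_{k+2i+1}+1$ for $i<m_z/2$. Their offsets sum to at least $6id+2d-2$. If all these requests lie in the trap, the fetch costs at most

$$\Phi(z)-(2d-2)\,m_z/2.$$

Give both systems the same sequence $(\xi_j)$, extended by fresh samples if necessary. Let $J$ be maximal with $\sum_{j\le J}m_{\xi_j}/2\le n$. This sum is at least $n-Z$. Property (a) holds with

$$\Gamma=\mathbb E\sum_{j\le J}\big(\Phi(\xi_j)-(d+4)\,m_{\xi_j}/2\big).$$

The fixed cache makes at most one further fetch, which costs at most $Z^2$. Hence (b) holds with

$$\Delta=(d-6)(n-Z)-Z^2=\Omega_\mu(T).$$

Since $\Gamma\le ZT/2$, Lemma 2 gives linear regret. ∎

### E.4 Proof of Corollary 2

Put $Q=\lceil8/\lambda\rceil$. Dirichlet's simultaneous approximation theorem gives an integer $n\in[1,Q^r]$ and integers $k_z$ such that $|nz/Z-k_z|\le1/Q\le\lambda/8$ for all $z\in D$. Define $d$ by $2d=Z/(n-\frac14)$. Since $\lambda\le z/Z\le1$,

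$$k_z-\frac38\le\frac z{2d}\le k_z-\frac\lambda8.$$

In particular, $k_z\ge1$. With $m_z=2k_z$, these inequalities read

$$(m_z-1)d+\frac d4\le z\le m_zd-\frac{\lambda d}4.$$

Finally, $d\ge Z/(2Q^r)\ge16/\lambda$, so (1) holds with $c=3$. Theorem 4 applies. ∎

## F Limitations and Scope

**Model.** The lower bounds use empty slots, which are allowed in [2] but do not appear in the formulation of [5]. They also use the rule that the cache changes only at the completion of a request-triggered fetch. We do not claim them for fully occupied traces, for prefetching, or for eviction at arbitrary times. The upper bounds hold for all oblivious traces, including fully occupied ones.

**Latency information.** Latencies are i.i.d., bounded and drawn from one known law. Adversarial and load-dependent latencies are not covered.

**Parameter ranges.** Theorem 3 requires $K\le(a-2)/8$, and the second part of Theorem 4 is proved for $K=1$. Theorem 4 does not decide laws that are resonant with margin $0$ but not with margin $3$. The dependence on $Z$ in Theorems 1 and 2 matches only when $Z=O(a)$ and $\kappa=\Omega(1)$.

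**Computation.** The constants are not optimized. The rounding step maintains a distribution over caches, and we make no claim about its running time.
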